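\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,total={6.8in,9in}]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hF}{\widehat F}
\newcommand{\hY}{\widehat Y_f}
\newcommand{\one}{\mathbf 1}

\title{When Does the Model-free Bootstrap Improve Coverage?\\
Exact Second-order Comparisons with Quantile Estimation and Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Politis (2021) gave high-level conditions under which Model-free bootstrap prediction intervals should cover more often than plug-in quantile intervals when the nominal level is close to one. They conjectured the same advantage over distributional conformal prediction. We compute the leading terms of both coverage differences, at every level, for the kernel estimator of the conditional distribution. The bootstrap can lose to the plug-in interval. With normal responses and the product Epanechnikov kernel it wins if and only if the regressor has dimension at most two, and with logistic responses it loses at all high levels in every dimension. Centring the bootstrap root repairs this. The centred interval wins in every dimension and at every level at which the conditional density has a larger slope at the lower quantile than at the upper one. For coverage given the data, we find the sharp bandwidth threshold for this advantage. Finally, we derive the second-order conditional coverage of full distributional conformal prediction. It yields an explicit criterion for the conjecture, which is false for normal responses under a uniform design.
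\end{abstract}

\section{Introduction}

Suppose that the pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathbb R^d\times\mathbb R$ are i.i.d., with no equation assumed to link response and regressor. We want a prediction interval (PI) $\widehat{\mathcal C}$ of level $1-\alpha$ for a future response $Y_f$ at the regressor value $X_f=x_f$. As in Wang and Politis \cite{WP}, coverage will be measured under
\[
\PP_1=\PP(\cdot\mid X_f=x_f),\quad
\PP_2=\PP(\cdot\mid X_f=x_f,\mathbf X_n),\quad
\PP_3=\PP(\cdot\mid X_f=x_f,\mathbf X_n,\mathbf Y_n),
\]
where $\mathbf X_n$ and $\mathbf Y_n$ collect the observed regressors and responses.

An estimator of the conditional distribution function (CDF) leads to three intervals. Quantile estimation (QE) reports two of its quantiles. The Model-free bootstrap (MFB) of Politis \cite{P13,P15} also resamples the error of a point predictor, with the aim of making the PI \emph{pertinent}. Distributional conformal prediction (CP) \cite{CWZ} calibrates the estimated ranks of the responses.

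The three intervals agree to first order. The main comparison in \cite{WP}, Theorem 5.4 there, states that MFB has higher coverage than QE for large $n$ and all sufficiently small $\alpha$. It assumes consistency (C1), asymptotic normality with negligible bias in the real and bootstrap worlds (C2), and a tail condition on the estimated CDF (C3). It gives neither the size of the gain nor the range of $\alpha$. Claim 5.1 of that paper asserts the advantage for every type of estimator, and its Remark 5.1 conjectures an advantage over CP as well.

Pertinent intervals have since been constructed for nonparametric autoregressions \cite{PW} and deep generative estimators \cite{WuP24}. Wu and Politis \cite{WuP25} obtain coverage guarantees for intervals that are widened on a grid. On the conformal side, Min, Peng and Zou \cite{MPZ} and Conrad et al.\ \cite{Con} give finite-sample upper bounds on conditional miscoverage. Their bounds are of the order of the estimation error, which is at least $(nh^d)^{-1/2}$ for a kernel method with bandwidth $h$. They cannot rank the three intervals, since the effect of pertinence is of order $(nh^d)^{-1}$. Coverage has been studied at this finer scale in parametric models \cite{Beran}, for i.i.d.\ samples \cite{HR}, and marginally for linear quantile regression \cite{Bai}. We know of no such result for MFB or for the conditional coverage of distributional CP.

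Section \ref{s:methods} describes the intervals, together with a centred version of MFB. Section \ref{s:first} finds the gain over QE under $\PP_3$ for any sufficiently smooth estimator, at every level, without asymptotic normality or a tail condition.

Section \ref{s:main} contains the main results, for the kernel estimator used in \cite{WP}. Theorem \ref{t:gain} gives the exact leading gain of both versions of MFB under $\PP_1$ and $\PP_2$. Theorem \ref{t:P3} determines how much smoothing is needed for a gain under $\PP_3$. Theorem \ref{t:CP} gives the coverage of QE and CP, and decides the conjecture. Section \ref{s:ex} evaluates the constants in examples. Proofs are in the appendices.

\section{Prediction intervals in model-free regression}\label{s:methods}

Let $\hF(y|x)$ be a continuous CDF in $y$ that estimates $F(y|x)$. We write $F$ and $\hF$ for these functions at $x_f$, and set
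\[
f=F',\qquad q_-=F^{-1}(\alpha/2),\qquad q_+=F^{-1}(1-\alpha/2),\qquad
f_\pm=f(q_\pm),\qquad f'_\pm=f'(q_\pm).
\]

\noindent\textbf{Quantile estimation.} The interval is $\widehat{\mathcal C}^{QE}=(\hF^{-1}(\alpha/2),\hF^{-1}(1-\alpha/2))$.

\medskip\noindent\textbf{Model-free bootstrap.} Let $\hY$ be a point predictor. We use exact bootstrap quantiles, and $\E^*$ denotes bootstrap expectation.

\begin{algorithm}\label{a:MFB}\textbf{MFB prediction interval} \cite{P15,WP}.
\begin{enumerate}
\item Draw $U_1^*,\dots,U_n^*$ with replacement from the ranks $\widehat U_i=\hF(Y_i|X_i)$. In the \emph{limit} version, draw them from the uniform law instead.
\item Either keep $X_i^*=X_i$, or draw the $X_i^*$ with replacement from the $X_i$, independently of step 1.
\item Put $Y_i^*=\hF^{-1}(U_i^*|X_i^*)$ and compute the predictor $\hY^*$ from the pairs $(X_i^*,Y_i^*)$. Independently draw $Y_f^*\sim\hF$.
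\item The endpoints of $\widehat{\mathcal C}^{MF}$ are $\hY$ plus the $\alpha/2$ and $1-\alpha/2$ quantiles of the root $Y_f^*-\hY^*$.
\end{enumerate}
\end{algorithm}

Our results hold for all four combinations of the choices in steps 1 and 2. In particular, they cover Algorithms 2.1 and 2.2 of \cite{WP}.

\begin{algorithm}\label{a:c}\textbf{Centred MFB prediction interval.}
Run Algorithm \ref{a:MFB} with the root $Y_f^*-\hY^*-b_n$, where $b_n=\hY-\E^*\hY^*$. Call the result $\widehat{\mathcal C}^{c}$.
\end{algorithm}

Centring needs no further resampling and does not change the length. With $D=\E^*\hY^*-\hY^*$, the endpoints of $\widehat{\mathcal C}^{c}$ are quantiles of
\begin{equation}\label{e:Gc}
G^c(y)=\E^*\hF(y-D),\qquad\text{and}\qquad \widehat{\mathcal C}^{MF}=\widehat{\mathcal C}^{c}+b_n .
\end{equation}
The gains over QE are denoted by
\[
\Delta_k^{c}=\PP_k(Y_f\in\widehat{\mathcal C}^{c})-\PP_k(Y_f\in\widehat{\mathcal C}^{QE}),\qquad
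\Delta_k^{MF}=\PP_k(Y_f\in\widehat{\mathcal C}^{MF})-\PP_k(Y_f\in\widehat{\mathcal C}^{QE}).
\]

\noindent\textbf{Distributional conformal prediction.} Add the candidate pair $(X_{n+1},Y_{n+1})=(x_f,y)$ to the sample and compute the estimator $\hF_{n+1}$ from all $n+1$ pairs. Put $V_i=|\hF_{n+1}(Y_i|X_i)-1/2|$. Then $y\in\widehat{\mathcal C}^{CP}$ if and only if $\#\{i\le n+1:V_i\ge V_{n+1}\}>\alpha(n+1)$.

\section{The gain for a general estimator}\label{s:first}

\begin{theorem}[\textbf{Gain at every level}]\label{t:gen}
Fix $\alpha\in(0,1)$ with $f_\pm>0$, and assume the following.
\begin{itemize}
\item[(G1)] On fixed neighbourhoods of $q_\pm$, both $F$ and $\hF$ are twice continuously differentiable, and $\hF\to F$ and $\hF''\to F''$ uniformly in probability.
\item[(G2)] $s_*^2=\E^*D^2\in(0,\infty)$, and $\E^*[D^2\one\{|D|>\delta\}]=o_p(s_*^2)$ for every $\delta>0$.
\end{itemize}
Then
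\[
\Delta_3^c=\tfrac12 s_*^2\{f'_--f'_++o_p(1)\}.
\]
If also $b_n=o_p(1)$, then $\Delta_3^{MF}=\Delta_3^c+b_n\{f_+-f_-+o_p(1)\}$.
\end{theorem}

\begin{remark}
The centred interval therefore wins if $f'_->f'_+$ and loses if $f'_-<f'_+$. The first inequality holds whenever $f'$ is positive at $q_-$ and negative at $q_+$. This includes every $\alpha$ for normal, logistic and Student laws. It also includes all small $\alpha$ for the convex-tailed densities of \cite[Lemma 5.1]{WP}.

The theorem also shows what the proof of \cite[Theorem 5.4]{WP} leaves out. That proof replaces the law of the root by a centred Gaussian convolution. Condition (C2) only makes $b_n$ small relative to the standard error of the predictor, whereas the gain is of the order of the squared standard error. If $f_-\ne f_+$, such a $b_n$ can determine the sign of $\Delta^{MF}_3$. Our (G1) asks for more than consistency, and Theorem \ref{t:P3} shows that consistency alone is not enough, even after centring.
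\end{remark}

\section{Second-order analysis for the kernel estimator}\label{s:main}

From now on we use the kernel estimator of \cite{WP}, with its mean as the predictor:
\[
\hF(y|x)=\sum_{i=1}^n w_i(x)K\Big(\frac{y-Y_i}{h_0}\Big),\quad
w_i(x)=\frac{W((X_i-x)/h)}{\sum_jW((X_j-x)/h)},\quad
\hY=\sum_{i=1}^n w_i(x_f)Y_i .
\]
If the denominator vanishes, we use equal weights. The local sample size is of order $N=nh^d$.

\subsection{Technical assumptions}

\begin{assumption} The dimension $d$ is fixed, and the following hold.
\begin{itemize}
\item[(K1)] $X$ has a positive Lipschitz density $g$ on $[0,1]^d$, and $x_f\in(0,1)^d$.
\item[(K2)] $F(y|x)$ has bounded continuous partial derivatives up to order three on $\mathbb R\times[0,1]^d$. Its density in $y$ is positive wherever $0<F(y|x)<1$. For some $c>0$, $\sup_x\E(e^{c|Y|}|X=x)<\infty$.
\item[(K3)] $W$ is a bounded probability density supported in $[-1,1]^d$, even in each coordinate, with $W(0)>0$. The CDF $K$ has an even density $\kappa\in C^3(\mathbb R)$ supported in $[-1,1]$.
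\item[(K4)] For some $\epsilon\in(0,1/8)$ and all large $n$, we have $N\ge n^\epsilon$, $h\le N^{-1/4-\epsilon}$ and $N^{-1+\epsilon}\le h_0\le N^{-1/4-\epsilon}$.
\end{itemize}
\end{assumption}

For $h=n^{-\gamma}$, (K4) permits every $\gamma\in(1/(d+4),1/d)$, that is, any polynomial amount of undersmoothing. For the comparison with CP only, we add
\begin{itemize}
\item[(K5)] $\max(h,h_0)\le N^{-1/2-\epsilon}$.
\end{itemize}
This makes the smoothing bias $o(1/N)$. The leading coverage error then comes from estimation variability, which is the error that pertinence is meant to correct.

Let $m$ and $\sigma^2$ be the mean and variance of $F$, and let $R=\int W^2$. With $\star$ denoting convolution, put
\[
v_n=\frac{R}{Ng(x_f)},\qquad \theta=\frac{W(0)}R,\qquad
\rho_1=\frac1R\int W\,(W\star W),\qquad \rho_2=\frac1R\int(W\star W)^2 .
\]
The Cauchy--Schwarz inequality and Plancherel's identity give $0\le\rho_1\le\sqrt{\rho_2}<1$. Finally, define
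\[
\beta_\pm=\frac1{f_\pm}\int_{q_\pm}^\infty(y-m)f(y)\,dy,\qquad
\Lambda_\pm=\sigma^2\Big(\rho_1-\frac{\rho_2}2\Big)-(1-\rho_1)\beta_\pm,
\]
\[
\Gamma^c=\frac{\sigma^2}2(f'_--f'_+),\qquad \Gamma^{MF}=f'_-\Lambda_--f'_+\Lambda_+ .
\]

\subsection{Results for MFB against QE}

\begin{theorem}[\textbf{Exact gain}]\label{t:gain}
Assume (K1)--(K4) and fix any $\alpha\in(0,1)$. For $k=1,2$,
\begin{align}
\Delta_k^c&=\Gamma^cv_n+o(v_n),\label{e:gc}\\
\Delta_k^{MF}&=\Gamma^{MF}v_n+(f_+-f_-)\E_kb_n+o(v_n).\label{e:gm}
\end{align}
For $k=2$ the remainders are understood in probability. Moreover,
\begin{equation}\label{e:b}
b_n/\sqrt{v_n}\ \Rightarrow\ \mathcal N\big(0,\sigma^2(1-2\rho_1+\rho_2)\big),
\end{equation}
and this limit is nondegenerate.
\end{theorem}

The middle term of \eqref{e:gm} is zero if $f_-=f_+$, for instance if $F$ is symmetric. For the limit version with fixed regressors, it is $o(v_n)$ under (K5) without any symmetry; see the proof of Lemma \ref{l:boot}.

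\begin{remark}
By \eqref{e:b}, condition (C2) of \cite{WP} fails for this estimator, however much one undersmooths within (K4). It is well known that the bootstrap estimate of a kernel bias is this noisy \cite{HM,HH}. In effect, Algorithm \ref{a:MFB} moves the interval to the ``twiced'' estimator \cite{SM}, whose kernel is $2W-W\star W$. The new point is the cost of this in coverage, $\Gamma^c-\Gamma^{MF}$, which can exceed the whole benefit of pertinence.
\end{remark}

\begin{remark}
Averaged over levels, the gain of the centred interval is positive without any shape condition. Substituting $\alpha=2F(y)$ and $\alpha=2(1-F(y))$ gives, for every $\alpha_0\in(0,1)$,
\[
\int_0^{\alpha_0}\Gamma^c\,d\alpha=\frac{\sigma^2}2\big\{f(F^{-1}(\alpha_0/2))^2+f(F^{-1}(1-\alpha_0/2))^2\big\}>0 .
\]
\end{remark}

\begin{theorem}[\textbf{Sharp threshold given the data}]\label{t:P3}
Assume (K1)--(K4) and $h_0\ge N^{-1/2+\epsilon}$, and fix $\alpha\in(0,1)$.
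\begin{itemize}
\item[(a)] If $f'_->f'_+$ and $h_0^3/v_n\to\ell\in[0,\infty]$, then
\[
\PP(\Delta_3^c>0)\to\Phi\Bigg(\frac{\sqrt\ell\,(f'_--f'_+)}{\sqrt{(f_-+f_+)\int(\kappa')^2}}\Bigg),
\]
where $\Phi$ is the standard normal CDF. If $\ell=\infty$, then \eqref{e:gc} also holds in probability for $k=3$.
\item[(b)] If $f_-\ne f_+$, then $\PP(\Delta_3^{MF}>0)\to1/2$.
\end{itemize}
\end{theorem}

In the setting of (a), the centred interval thus beats QE with probability tending to one if and only if $nh^dh_0^3\to\infty$.

\subsection{Results for MFB against CP}

\begin{theorem}[\textbf{Coverage of QE and CP}]\label{t:CP}
Assume (K1)--(K5) and fix $\alpha\in(0,1)$. Then
\begin{align}
\PP_1(Y_f\in\widehat{\mathcal C}^{QE})&=1-\alpha-(1-\alpha)v_n+o(v_n),\label{e:QE}\\
\PP_1(Y_f\in\widehat{\mathcal C}^{CP})&=1-\alpha+(1-\alpha)(\theta-1)(1-g(x_f))v_n+o(v_n).\label{e:CP}
\end{align}
Consequently, the centred MFB has higher $\PP_1$-coverage than CP for all large $n$ if
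\begin{equation}\label{e:crit}
\Gamma^c>(1-\alpha)\{1+(\theta-1)(1-g(x_f))\},
\end{equation}
and lower coverage if the reverse strict inequality holds. When $f_-=f_+$, the same criterion applies to Algorithm \ref{a:MFB}, with $\Gamma^{MF}$ in place of $\Gamma^c$.
\end{theorem}

\begin{remark}
The coefficients in \eqref{e:QE} and \eqref{e:CP} do not involve the law of the response. CP has no error of order $v_n$ if the design is uniform or if $W$ is a uniform density. The loss of QE can be removed at every $x_f$ by using the nominal level $(1-\alpha)(1+\sum_iw_i(x_f)^2)$; this follows from Lemma \ref{l:core} under (K5). A level adjustment of the same kind appears in \cite{Bai} for linear quantile regression. The gain of MFB depends on the shape of $F$, so in general it does not match the loss that it is meant to offset.
\end{remark}

\section{Examples}\label{s:ex}

\textbf{1. Normal responses.} Let $F$ be normal, $z=\Phi^{-1}(1-\alpha/2)$ and $\phi=\Phi'$. Then $\beta_\pm=\sigma^2$, so
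\[
\Gamma^c=z\phi(z),\qquad \Gamma^{MF}=z\phi(z)(4\rho_1-\rho_2-2)<\Gamma^c .
\]
For the product Epanechnikov kernel, direct integration gives
\[
\rho_1=(423/512)^d,\qquad \rho_2=(167/231)^d,\qquad \theta=(5/4)^d .
\]
To three decimals, $4\rho_1-\rho_2-2$ equals $0.582$, $0.208$ and $-0.122$ for $d=1,2,3$. It is negative for $d\ge4$, because then $\rho_1<1/2$. Hence, at every level, \emph{Algorithm \ref{a:MFB} eventually has higher $\PP_1$-coverage than QE if $d\le2$, and lower coverage if $d\ge3$}. Algorithm \ref{a:c} wins for every $d$.

Now assume also (K5) and a uniform design. Since $1-\alpha=\int_{-z}^z\phi>2z\phi(z)$, either bootstrap recovers less than half of the loss of QE, for every kernel and level. CP recovers all of it. Its coverage is therefore both higher and closer to nominal, which disproves the conjecture of \cite{WP}. Table \ref{tab} lists the constants.

\begin{table}[h]\centering
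\begin{tabular}{ccccc}\toprule
$d$&QE&MFB&centred MFB&CP\\\midrule
1&$-0.950$&$-0.883$&$-0.835$&0\\
2&$-0.950$&$-0.926$&$-0.835$&0\\
3&$-0.950$&$-0.964$&$-0.835$&0\\
4&$-0.950$&$-0.997$&$-0.835$&0\\\bottomrule
\end{tabular}
\caption{Limits of $(\PP_1\text{-coverage}-0.95)/v_n$ for normal responses, a uniform design and the product Epanechnikov kernel, computed from the formulas above.}\label{tab}
\end{table}

\noindent\textbf{2. Logistic responses.} If $F$ is standard logistic, then $f=F(1-F)$, and
\[
\beta_-=\beta_+\ge q_+\{1-F(q_+)\}/f_+\ge q_+ .
\]
So $\Gamma^{MF}<0$ for all small $\alpha$, for every kernel and dimension. Algorithm \ref{a:MFB} then loses to QE in the range of levels addressed by \cite[Claim 5.1]{WP}, although the density has convex tails. Algorithm \ref{a:c} wins at every level.

\medskip\noindent\textbf{3. Dense regions of the design.} If $\theta>1$ and $g(x_f)\ge\theta/(\theta-1)$, the right side of \eqref{e:crit} is not positive. At such points the centred MFB has higher coverage than CP whenever $f'_->f'_+$.

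\appendix
\section{Asymptotic analysis for QE}\label{ap:A}

Except in the proof of Theorem \ref{t:gen}, we assume (K1)--(K4) throughout.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Following \cite{EKY}, we write $\xi\prec a$, or $\xi=O_\prec(a)$, if $|\xi|\le n^\delta a$ w.o.p.\ for every $\delta>0$. Uniform bounds of this kind survive a union over polynomially many indices.

Suppose that $\xi\prec a$ for a deterministic $a\ge n^{-C}$, and that $\E\xi^2\le n^C$. Then every conditional expectation of $|\xi|$ is $O_\prec(a)$, by the Cauchy--Schwarz and Markov inequalities. We use this freely for variables bounded by a polynomial in $n$ and $Y_{\max}=1+\max_i|Y_i|$. By (K2), $Y_{\max}\prec1$.

An $o(\cdot)$ term is bounded w.o.p.\ by a deterministic sequence of that order. An expansion of a $\PP_2$-probability can therefore be averaged to give one under $\PP_1$. We put
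\[
r=N^{-(1+\epsilon)/2},
\]
so that $O_\prec(rN^{-1/2})=o(1/N)$. Distances and norms $\|\cdot\|$ are supremum norms. A point is \emph{interior} if its distance from the boundary of $[0,1]^d$ is at least $h$. Write $F_z=F(\cdot|z)$, $\hF_z=\hF(\cdot|z)$ and $\bar F_z=\E_2\hF_z$.

\begin{lemma}\label{l:basic}
The following hold uniformly in the fixed point $x\in[0,1]^d$ and in $z\in\{x,X_1,\dots,X_n\}$.
\begin{itemize}
\item[(a)] W.o.p., at most $CN$ regressors lie within distance $3h$ of $z$, and $\sum_jW((X_j-z)/h)\ge N/C$. Moreover, $\max_jw_j(z)\le C/N$, and $\|\bar F_z^{(l)}-F_z^{(l)}\|\le C(h+h_0)$ for $l=0,1,2$.
\item[(b)] If $z$ is interior, then
\[
\sum_jW((X_j-z)/h)=Ng(z)(1+o(1)),\qquad \sum_jw_j(z)^2=\frac{R+o(1)}{Ng(z)},
\]
and $\|\bar F_z^{(l)}-F_z^{(l)}\|\prec h^2+h_0^2+hN^{-1/2}\prec N^{-1/2-2\epsilon}$ for $l=0,1$.
\item[(c)] $\|\hF_z-\bar F_z\|\prec N^{-1/2}$, and $\|\hF_z^{(l)}-\bar F_z^{(l)}\|\prec(Nh_0^{2l-1})^{-1/2}$ for $l=1,2,3$.
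\end{itemize}
\end{lemma}

\begin{proof}
The statements on counts and weights follow from Bernstein's inequality, after conditioning on $X_i$ when $z=X_i$. Near the boundary, at least one orthant of the kernel window lies in the cube.

For interior $z$, the sum $\sum_jW((X_j-z)/h)(X_j-z)$ has mean $O(Nh^2)$, because $W$ is even and $g$ is Lipschitz. Its fluctuation is $O_\prec(h\sqrt N)$. Thus $\sum_jw_j(z)(X_j-z)\prec h^2+hN^{-1/2}$. The bias bounds now follow from Taylor's formula in $x$ and $y$, and the symmetry of $\kappa$.

For (c), condition on the design and fix $y$. The summands are bounded by $C/(Nh_0^l)$. Their total variance is at most $C/N$ if $l=0$, and at most $C/(Nh_0^{2l-1})$ if $l\ge1$. Since $Nh_0\ge1$, Bernstein's inequality gives the bound at $y$. The functions have Lipschitz constants polynomial in $n$, so a grid extends the bound to $|y|\le n$. For $|y|>n$ the differences are w.o.p.\ exponentially small, by (K2).
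\end{proof}

The next lemma computes the mean coverage of a smoothed weighted quantile by a leave-one-out argument. Fix $x$, and write $w_i=w_i(x)$, $F=F_x$ and $f=F'$. Let $s\in[0,CN^{-1/2}]$ be a function of the design, and let $H$ be the CDF $K(\cdot/h_0)$ convolved with $\mathcal N(0,s^2)$. Define
\[
G(y)=\sum_iw_iH(y-Y_i),\quad \bar G=\E_2G,\quad Z=G-\bar G,\quad T=G^{-1}(p),\quad q=F^{-1}(p).
\]
For $s=0$, $T$ is the QE endpoint.

\begin{lemma}\label{l:core}
Uniformly in $x$, and simultaneously for all $p$ in a compact subset of $(0,1)$,
\begin{equation}\label{e:core}
\E_2\bar G(T)=p+(\tfrac12-p)\sum_iw_i^2+o(1/N).
\end{equation}
If $x$ is interior, then also
\begin{align}
T-q&=-Z(q)/f(q)+O_\prec(r),\label{e:bah}\\
\E_2F(T)&=p+(\tfrac12-p)\sum_iw_i^2-\{\bar G(q)-p\}+o(1/N).\label{e:core2}
\end{align}
\end{lemma}

\begin{proof}
By (K2) and compactness, $f$ is uniformly bounded below near $q$. Convolution does not increase supremum norms. Lemma \ref{l:basic} therefore gives $\|Z\|\prec N^{-1/2}$ and
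\begin{equation}\label{e:G}
\|G-F\|+\|G'-f\|\prec N^{-\epsilon/2}.
\end{equation}

Put $\xi_i(y)=H(y-Y_i)-\E_2H(y-Y_i)$, so that $Z=\sum_iw_i\xi_i$. The function $G-w_i\xi_i$ is a continuous CDF that does not involve $Y_i$. Let $T_i$ be its $p$-quantile. Given the design, $T_i$ is independent of $Y_i$, so $\E_2\xi_i(T_i)=0$.

By \eqref{e:G}, both $T$ and $T_i$ equal $q+o(1)$. Since $G(T)=p$ and $G(T_i)=p+w_i\xi_i(T_i)$, the mean value theorem yields
\[
T-T_i=-\frac{w_i\xi_i(T_i)}{f(q)}(1+o(1)).
\]
In particular, $|T-T_i|\le C/N$ w.o.p. Taylor's formula then gives, w.o.p.,
\[
\Big|\xi_i(T)-\xi_i(T_i)+\frac{w_i}{f(q)}\xi_i(T_i)\xi_i'(T_i)\Big|
\le o(1/N)|\xi_i'(T_i)|+\frac CN\int_{|t|\le C/N}|\xi_i''(T_i+t)|\,dt .
\]
The conditional densities are bounded, $\int H'=1$ and $\int|H''|\le C/h_0$. Hence $\E_2|\xi_i'(y)|\le C$ and $\E_2|\xi_i''(y)|\le C/h_0$ for every $y$. By independence, the right side has expectation $o(1/N)+O(N^{-2}h_0^{-1})=o(1/N)$.

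Let $f_i$ be the density of $Y_i$ given $X_i$. For $w_i>0$ and $y=q+o(1)$,
\begin{align*}
\E_2\xi_i(y)\xi_i'(y)&=\int H(u)H'(u)f_i(y-u)\,du-\E_2H(y-Y_i)\,\E_2H'(y-Y_i)\\
&=f(q)(\tfrac12-p)+o(1),
\end{align*}
because $\int HH'=1/2$ and the law $H$ concentrates at zero. Using independence again, we get $\E_2\xi_i(T)=w_i(p-\frac12)+o(1/N)$. Multiply by $w_i$, sum over $i$, and use $\bar G(T)=p-Z(T)$. This proves \eqref{e:core}.

If $x$ is interior, Lemma \ref{l:basic}(b) and $s^2\le C/N$ give $\|\bar G-F\|+\|\bar G'-f\|\prec r$. Thus $G(T)-G(q)=-Z(q)+O_\prec(r)$. With \eqref{e:G}, this gives first $T-q\prec N^{-1/2}$ and then \eqref{e:bah}. Finally,
\[
(\bar G-F)(T)-(\bar G-F)(q)\prec rN^{-1/2},
\]
so \eqref{e:core2} follows from \eqref{e:core}.
\end{proof}

\section{Asymptotic analysis for MFB}

Each estimated rank has an error of order $N^{-1/2}$. We first show that their empirical distribution is more accurate than this.

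\begin{lemma}\label{l:rank}
The empirical CDF $\widehat\Pi$ of $\widehat U_1,\dots,\widehat U_n$ satisfies $\sup_{0\le u\le1}|\widehat\Pi(u)-u|\prec r$.
\end{lemma}

\begin{proof}
By monotonicity and a grid, it suffices to prove a uniform bound for fixed $u\in(0,1)$. Condition on the design. The true ranks $U_i=F(Y_i|X_i)$ are then i.i.d.\ uniform. Note that (K4) gives $n^{-1/2}\le N^{-5/8}\le r$.

W.o.p.\ at most $Cnh$ regressors are not interior. For them, $\widehat U_i-U_i\prec N^{-1/4-\epsilon}$ by Lemma \ref{l:basic}. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, their contribution to $n^{-1}\sum_i(\one\{\widehat U_i\le u\}-u)$ is $O_\prec(hN^{-1/4-\epsilon}+n^{-1/2})=O_\prec(r)$.

For interior $X_i$, let $Z_i$ be $\hF_{X_i}-\bar F_{X_i}$ with its $i$th summand removed, and put $\zeta_i=Z_i(F_{X_i}^{-1}(u))$. The process $Z_i$ is centred and independent of $Y_i$, and
\[
\widehat U_i=U_i+Z_i(Y_i)+O_\prec(N^{-1/2-2\epsilon}).
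\]
Increments of $K$ lie in $[0,1]$. So, by Lemma \ref{l:basic}, the variance of $Z_i(y')-Z_i(y)$ is at most $CN^{-1}(|F_{X_i}(y')-F_{X_i}(y)|+N^{-1/2})$. Bernstein's inequality gives
\[
Z_i(Y_i)-\zeta_i\prec\Big(\frac{|U_i-u|+N^{-1/2}}N\Big)^{1/2},\qquad
\zeta_i\prec\Big(\frac{\min(u,1-u)+N^{-1/2}}N\Big)^{1/2}.
\]
If $|U_i-u|\le N^{-1/4}$, it follows that $|\widehat U_i-U_i-\zeta_i|\le r$ w.o.p. Otherwise, $\widehat U_i$ and $U_i+\zeta_i\pm r$ are w.o.p.\ on the same side of $u$ as $U_i$. In both cases,
\[
I_i^-\le\one\{\widehat U_i\le u\}\le I_i^+,\qquad\text{where } I_i^\pm=\one\{U_i+\zeta_i\le u\pm r\}.
\]
Now $\E_2I_i^\pm$ is the mean of $u\pm r-\zeta_i$ truncated to $[0,1]$. If $\min(u,1-u)\ge N^{-1/4}$, the truncation is w.o.p.\ inactive, and $\E_2\zeta_i=0$. If not, then $\zeta_i\prec N^{-5/8}$. Hence $\E_2I_i^\pm=u+O_\prec(r)$.

Partition the design space into $O(h^{-d})$ cubes of side $h$. Within one cube, the sum of $I_i^\pm-u$ is $O_\prec(\sqrt N)$, by DKW and $\zeta_i\prec N^{-1/2}$. This sum involves only responses in that cube and the adjacent ones. The cubes therefore fall into $3^d$ classes, within each of which the sums are independent. Truncate the sums at $n^\delta\sqrt N$ and apply Hoeffding's inequality. Their total differs from its conditional mean by $O_\prec(\sqrt{Nh^{-d}})=O_\prec(\sqrt n)$. Dividing by $n$ completes the proof.
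\end{proof}

Now take $x=x_f$. Let $m(z)$ and $\sigma^2(z)$ be the mean and variance of $F_z$; they are continuous in $z$ by (K2). Put
\[
s^2=\sum_iw_i^2\sigma^2(X_i),\qquad a_j=w_j-\sum_iw_iw_j(X_i),\qquad S=\sum_ja_j\{Y_j-m(X_j)\}.
\]
The weight $a_j$ vanishes unless $X_j$ is within $2h$ of $x_f$. Lemma \ref{l:basic}(b), and Bernstein's inequality conditional on $X_j$, show that uniformly in $j$,
\[
Ng(x_f)a_j=(W-W\star W)((X_j-x_f)/h)+o(1).
\]
One more application of Bernstein's inequality gives
\begin{equation}\label{e:a}
\frac{s^2}{v_n}=\sigma^2+o(1),\quad
\frac{\sum_ja_jw_j}{v_n}=1-\rho_1+o(1),\quad
\frac{\sum_ja_j^2}{v_n}=1-2\rho_1+\rho_2+o(1).
\end{equation}
Also $S\prec N^{-1/2}$, by (K2).

Let $d_1$ be the Wasserstein distance, that is, the supremum of differences in expectation over $1$-Lipschitz functions. We use the mean central limit theorem \cite{Gold}: if $\eta_j$ are independent and centred, with total variance $V>0$, then
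\begin{equation}\label{e:mclt}
d_1\Big(\sum_j\eta_j,\ \mathcal N(0,V)\Big)\le V^{-1}\sum_j\E|\eta_j|^3 .
\end{equation}

\begin{lemma}\label{l:boot}
For each version of Algorithm \ref{a:MFB}, $b_n=S+O_\prec(r)$. The bootstrap law of $D$ satisfies
\[
\E^*D^2-s^2\prec N^{-3/2},\qquad \E^*|D|^3\prec N^{-3/2},\qquad d_1(D,\mathcal N(0,s^2))\prec N^{-1}.
\]
\end{lemma}

\begin{proof}
Each response law below either has uniformly exponential tails or is supported in $[-Y_{\max},Y_{\max}]$. If two such CDFs differ by $O_\prec(a)$ with $a\ge1/n$, then so do their first two moments, as one sees by integrating over $[-n^\delta,n^\delta]$.

A bootstrap response at $X_i$ has CDF $\widehat\Pi\circ\hF_{X_i}$, or $\hF_{X_i}$ in the limit version. Let $m_i^*$ and $\sigma_i^{*2}$ be its mean and variance. For $w_i>0$, Lemmas \ref{l:basic} and \ref{l:rank} give
\[
m_i^*=\sum_jw_j(X_i)Y_j+O_\prec(r),\qquad \sigma_i^{*2}=\sigma^2(X_i)+O_\prec(N^{-1/2}),
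\]
\[
\sum_jw_j(X_i)m(X_j)-m(X_i)\prec h^2+h_0^2+hN^{-1/2}.
\]
Averaging the last bound with weights $w_i$ gives the same bound for $\sum_ja_jm(X_j)$. (For the limit version with fixed regressors, this sum is exactly $\E_2b_n$.) With $\mu^*=\sum_iw_im_i^*$, we obtain $\hY-\mu^*=S+O_\prec(r)$.

\emph{Fixed regressors.} Here $\E^*\hY^*=\mu^*$. The variable $D$ is a sum of independent centred terms bounded by $CY_{\max}/N$, with total variance $\sum_iw_i^2\sigma_i^{*2}=s^2+O_\prec(N^{-3/2})$. Rosenthal's inequality bounds the third moment. Since $s^2\asymp1/N$, the standard deviation of $D$ is $s+O_\prec(1/N)$. The last claim then follows from \eqref{e:mclt}.

\emph{Random regressors.} Let $w_j^*=w_i$ when $X_j^*=X_i$. Put $L=\sum_jw_j^*(Y_j^*-\mu^*)$ and $Q=\sum_jw_j^*$, so that $\hY^*-\mu^*=L/Q$ whenever $Q>0$. The sum $L$ has independent centred terms bounded by $CY_{\max}/N$. Since $m_i^*-\mu^*\prec h+N^{-1/2}$, its variance is
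\[
\sum_iw_i^2\{\sigma_i^{*2}+(m_i^*-\mu^*)^2\}=s^2+O_\prec(N^{-3/2}).
\]
The preceding argument thus applies to $-L$. By Bernstein's inequality, $L$ and $Q-1$ are $O_\prec(N^{-1/2})$. Hence $\hY^*-\mu^*-L\prec1/N$, and $\E^*|\hY^*-\mu^*-L|^3\prec N^{-3}$. All the estimates therefore pass from $-L$ to $D$, and $\E^*\hY^*=\mu^*+O_\prec(1/N)$.
\end{proof}

\section{Proofs of Theorems \ref{t:gen}, \ref{t:gain} and \ref{t:P3}}

Let $p$ be $\alpha/2$ or $1-\alpha/2$. Let $q$, $\widehat q$ and $T^c$ be the $p$-quantiles of $F$, $\hF$ and $G^c$. The $\PP_3$-coverage of an interval is the increment of $F$ over it, so we can treat the two endpoints separately and subtract.

\begin{proof}[Proof of Theorem \ref{t:gen}]
Condition (G2) gives $s_*^2\le\delta^2+o_p(s_*^2)$ for every $\delta$, so $s_*\to0$ in probability. Hence $\widehat q$ and $T^c$ converge to $q$ in probability. By (G1) and interpolation, $\hF'\to f$ uniformly near $q$, in probability.

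Fix a small $\delta$, and let $|y-q|\le\delta$. Apply Taylor's formula on $\{|D|\le\delta\}$, use $0\le\hF\le1$ on the complement, and recall that $\E^*D=0$. Uniformly in such $y$,
\[
|G^c(y)-\hF(y)-\tfrac12s_*^2f'(q)|\le s_*^2\sup_{|t-q|\le2\delta}|\hF''(t)-f'(q)|+O_p(1)\E^*[D^2\one\{|D|>\delta\}].
\]
Take $y=T^c$, let $n\to\infty$, and then let $\delta\to0$. Since $G^c(T^c)=p=\hF(\widehat q)$, we get
\[
\hF(T^c)-\hF(\widehat q)=-\tfrac12s_*^2\{f'(q)+o_p(1)\}.
\]
By the mean value theorem, $F(T^c)-F(\widehat q)$ is the left side multiplied by $1+o_p(1)$. This proves the first claim. The second follows from \eqref{e:Gc} and $F(T^c+b_n)-F(T^c)=b_n\{f(q)+o_p(1)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gain}]
Let $G$ and $T$ be as in Lemma \ref{l:core}, with $s$ as in \eqref{e:a}. Then $G^c-G$ is the convolution of $\hF$ with the difference between the law of $D$ and $\mathcal N(0,s^2)$. Split $\hF=\bar F+(\hF-\bar F)$.

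The first three derivatives of $\bar F$ are bounded, and both laws are centred. By Lemma \ref{l:boot}, $\bar F$ contributes $O_\prec(N^{-3/2})$. The other part contributes at most
\[
\|\hF'-\bar F'\|\,d_1(D,\mathcal N(0,s^2))\prec N^{-1-\epsilon/2}.
\]
Together with \eqref{e:G}, this gives
\begin{equation}\label{e:TT}
T^c-T\prec N^{-1-\epsilon/2}.
\end{equation}
Apply \eqref{e:core2} once with this $s$ and once with $s=0$, and subtract:
\begin{equation}\label{e:one}
\E_2\{F(T^c)-F(\widehat q)\}=-\{\bar G(q)-\bar F(q)\}+o(1/N)=-\tfrac12\sigma^2v_nf'(q)+o(v_n).
\end{equation}
The last step uses $\bar F''(q)=f'(q)+o(1)$ and \eqref{e:a}. This proves \eqref{e:gc}.

Both $T^c-q$ and $b_n$ are $O_\prec(N^{-1/2})$. By Taylor's formula, \eqref{e:bah}, \eqref{e:TT} and Lemma \ref{l:boot},
\begin{align}
F(T^c+b_n)-F(T^c)&=f(q)b_n+f'(q)\{(T^c-q)b_n+\tfrac12b_n^2\}+O_\prec(N^{-3/2})\notag\\
&=f(q)b_n+f'(q)\Big\{-\frac{Z(q)S}{f(q)}+\frac{S^2}2\Big\}+O_\prec(rN^{-1/2}).\label{e:shift}
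\end{align}
Write $\beta$ and $\Lambda$ for the constants belonging to $q$. Uniformly over $i$ with $w_i>0$, the conditional covariance of $H(q-Y_i)$ and $Y_i$ tends to
\[
\int_{-\infty}^q(y-m)f(y)\,dy=-f(q)\beta .
\]
Independence and \eqref{e:a} now give
\[
-\frac{\E_2Z(q)S}{f(q)}=(1-\rho_1)\beta v_n+o(v_n),\qquad \E_2S^2=(1-2\rho_1+\rho_2)\sigma^2v_n+o(v_n).
\]
Take expectations in \eqref{e:shift} and add \eqref{e:one}. The result is
\[
\E_2\{F(T^c+b_n)-F(\widehat q)\}=f(q)\E_2b_n-f'(q)\Lambda v_n+o(v_n),
\]
which proves \eqref{e:gm}.

Finally, \eqref{e:b} follows from Lyapunov's theorem for $S$ given the design, since $\max_j|a_j|\le C/N$ and $\sum_ja_j^2\asymp1/N$. The limiting variance is positive because $1-2\rho_1+\rho_2\ge(1-\rho_1)^2>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:P3}]
Put $\omega_n^2=v_n/h_0^3$. Lemma \ref{l:basic}(c) and $h_0\ge N^{-1/2+\epsilon}$ give
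\[
N^{-1/2}\|\hF'''\|\prec N^{-1/2}+\omega_nN^{-\epsilon}.
\]
Since $T-q\prec N^{-1/2}$, Taylor's formula yields
\[
\hF(\widehat q)-\hF(T)=G(T)-\hF(T)=\tfrac12s^2\{\hF''(q)+o_p(1+\omega_n)\}.
\]

Given the design, $(\hF''-\bar F'')(q_\pm)$ are sums of independent centred terms bounded by $C/(Nh_0^2)=o(\omega_n)$. Their variances are $\omega_n^2f_\pm\int(\kappa')^2\,(1+o(1))$. The kernel windows at $q_-$ and $q_+$ are eventually disjoint, so their covariance is $O(v_n)=o(\omega_n^2)$. Also $\bar F''(q_\pm)=f'_\pm+o(1)$.

Use \eqref{e:G} with $s=0$ to pass from increments of $\hF$ to increments of $F$, and \eqref{e:TT} to replace $T$ by $T^c$. By the Lindeberg theorem,
\[
\frac{2\Delta_3^c}{s^2}=f'_--f'_++\omega_n\Big\{(f_-+f_+)\int(\kappa')^2\Big\}^{1/2}\chi_n+o_p(1+\omega_n),
\qquad \chi_n\Rightarrow\mathcal N(0,1).
\]
This proves (a), because $\omega_n^{-2}\to\ell$.

Since $\omega_n=O(N^{1/4})$, the same expansion gives $\Delta_3^c=o_p(N^{-1/2})$. By \eqref{e:shift}, $\Delta_3^{MF}=(f_+-f_-)b_n+o_p(N^{-1/2})$. Part (b) now follows from \eqref{e:b}.
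\end{proof}

\section{Asymptotic analysis for CP: proof of Theorem \ref{t:CP}}

Under (K5), Lemma \ref{l:basic}(b) gives $\|\bar F_x-F_x\|=o(1/N)$ at interior $x$. So \eqref{e:QE} follows from \eqref{e:core} with $s=0$.

For CP we let the future regressor $x$ range over $[0,1]^d$, and write $\PP_x$ for probability given $X_f=x$. We express the coverage at $x$ through the mean of a threshold that does not depend on $x$. Exchangeability then determines that mean. All scores below are computed at $y=Y_f$.

\medskip\noindent\emph{Step 1: the law of the future score.}
Let $w_0=W(0)/\{W(0)+\sum_{j\le n}W((X_j-x)/h)\}$. Since $K(0)=1/2$,
\[
V_{n+1}=(1-w_0)\,|\hF_x(Y_f)-\tfrac12| .
\]
Let $t$ lie in a compact subset of $(0,1/2)$, and put $p_\pm=\frac12\pm t/(1-w_0)$. By \eqref{e:G}, $\hF_x$ is w.o.p.\ strictly increasing near its $p_\pm$-quantiles. By \eqref{e:core}, the probabilities of $\{V_{n+1}\le t\}$ and $\{V_{n+1}<t\}$ given the design both equal
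\begin{equation}\label{e:psi}
\frac{2t}{1-w_0}\Big(1-\sum_iw_i(x)^2\Big)+O(\|\bar F_x-F_x\|)+o(1/N)=2t\Big(1+\frac{c(x)}N\Big)+O(e_n(x)),
\end{equation}
uniformly in $t$. Here $c(x)=(W(0)-R)/g(x)$. The deterministic error $e_n(x)$ is $o(1/N)$ uniformly over interior $x$, and $O(h+h_0)$ elsewhere. The boundary strip has probability $O(h)$, so (K5) gives $\int e_ng=o(1/N)$. Below we absorb further uniform $o(1/N)$ terms into $e_n$.

\medskip\noindent\emph{Step 2: decoupling the threshold.}
Let $M$ be the empirical CDF of $V_1,\dots,V_{n+1}$. Let $M_0$ be that of the $n$ scores $|\widehat U_i-1/2|$ of the original sample. Let $M_x$ be that of the scores with $X_i$ at distance greater than $2h$ from $x$.

These distant scores are the same in the original and augmented samples. They involve only responses whose regressors are farther than $h$ from $x$. Given the design, $M_x$ is therefore independent of $V_{n+1}$.

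Under (K5), Lemma \ref{l:basic} shows that every estimated rank, in either sample, is within $O_\prec(N^{-1/2})$ of the true rank. For any index set $I$ determined by the design, DKW gives
\[
\sup_{0\le t\le1/2}\big|\#\{i\in I:V_i\le t\}-2t|I|\big|\prec|I|N^{-1/2}+|I|^{1/2},
\]
and the same holds for the original scores. Apply this to the distant indices and to the remaining ones, of which there are at most $CN$. We obtain $\sup_{0\le t\le1/2}|M_x(t)-2t|\prec N^{-1/2}$ and
\[
\|M-M_x\|+\|M_0-M_x\|\prec\frac{\sqrt N}n=h^dN^{-1/2}\le N^{-1-\epsilon}.
\]
Let $\eta=N^{-1-\epsilon/2}$. For $\lambda$ in a compact subset of $(0,1)$, it follows that w.o.p.
\[
M_0^{-1}(\lambda-2\eta)\le M_x^{-1}(\lambda-\eta)\le M^{-1}(\lambda)\le M_x^{-1}(\lambda+\eta)\le M_0^{-1}(\lambda+2\eta),
\]
and that all five quantiles equal $\lambda/2+o(1)$.

Put $\gamma_n(\lambda)=2\E M_0^{-1}(\lambda)$, which does not depend on $x$. By conditional independence, we may use \eqref{e:psi} at $t=M_x^{-1}(\lambda\pm\eta)$. This gives
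\begin{align}
\PP_x\{V_{n+1}\le M^{-1}(\lambda)\}&\le\gamma_n(\lambda+2\eta)+\lambda c(x)/N+Ce_n(x),\label{e:up}\\
\PP_x\{V_{n+1}<M^{-1}(\lambda)\}&\ge\gamma_n(\lambda-2\eta)+\lambda c(x)/N-Ce_n(x).\label{e:lo}
\end{align}

\medskip\noindent\emph{Step 3: the mean threshold.}
If $X_f$ has density $g$, the $n+1$ scores are exchangeable. Whether or not there are ties,
\[
\PP\{V_{n+1}<M^{-1}(\lambda)\}\le\lambda\le\PP\{V_{n+1}\le M^{-1}(\lambda)\}.
\]
Integrate \eqref{e:up} at level $\lambda-2\eta$, and \eqref{e:lo} at level $\lambda+2\eta$, against $g$. Since $\int cg=W(0)-R$ and $\eta=o(1/N)$, we get
\[
\gamma_n(\lambda)=\lambda-\lambda\{W(0)-R\}/N+o(1/N),
\]
locally uniformly in $\lambda$.

By the definition of CP, $Y_f$ is covered if and only if $M(V_{n+1}-)<1-\alpha$. This is equivalent to $V_{n+1}\le M^{-1}(1-\alpha)$. Substituting $\gamma_n$ into \eqref{e:up} and \eqref{e:lo} at $x=x_f$ yields
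\[
\PP_1(Y_f\in\widehat{\mathcal C}^{CP})=1-\alpha+(1-\alpha)\frac{W(0)-R}N\Big(\frac1{g(x_f)}-1\Big)+o(1/N),
\]
which is \eqref{e:CP}. Criterion \eqref{e:crit} follows from \eqref{e:QE}, \eqref{e:CP} and Theorem \ref{t:gain}.\qed

\end{document}
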